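\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Estimation and clustering of strings under the Levenshtein
distance: nearly identical balls and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations are needed to find the center of a
distribution that is unimodal and symmetric under the Levenshtein distance.
Let the center have length $n$ over an alphabet of $a\ge2$ letters.
We first show that balls with different centers can be almost the same set.
For an open dense set of $\delta\in(0,a-1)$, there are distinct strings of
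length $n$ whose balls of radius $\delta n$ agree up to a fraction $e^{-cn}$.
Hence, at arbitrarily small noise levels, exact estimation takes
$e^{\Theta(n)}$ observations in the worst case, and $N$ observations can
leave an error of order $n/\log(nN)$.
Next, we prove that for almost all centers the problem has a sharp threshold
at radius $(a-1)n$.
Below it, a consensus algorithm finds the center exactly in polynomial time
without knowing the shape of the distribution.
Above it, every method needs exponentially many observations.
Finally, below the same threshold, we recover all centers of a mixture with
polynomially many random centers and obtain a polynomial-time clustering
procedure whose error approaches the Bayes error.
\end{abstract}

\section{Introduction}

A collection of related genes, or of sequencing reads of one molecule, is
naturally viewed as a cloud of strings around an unknown center.
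Two basic tasks are to find that center and to separate several clouds from
one another.
Insertions and deletions are part of the variation, so the appropriate
metric is the Levenshtein distance.

Koyano, Hayashida, and Akutsu~\cite{KHA} gave these tasks a statistical
formulation that uses only the metric.
They call a string a location parameter if the probability of an observation
is a decreasing function of its distance from that string.
They introduced a parametric example, the Laplace-like distribution, and
derived a clustering procedure from its mixtures.
Their analysis of estimation algorithms concerns an extended Hamming
distance, for which a consensus can be taken site by site.
For the Levenshtein distance they suggest a local search without a guarantee.
The obstacle is that the likelihood contains the sizes of spheres of strings,
which depend on the center in a complicated way (see also~\cite{KH}).
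This leaves a basic question: when can a location parameter under the
Levenshtein distance be found from a reasonable amount of data?

Two neighboring lines of work suggest that the center should always be
recoverable from far fewer than exponentially many observations.
The first is Levenshtein's reconstruction problem~\cite{Lev1,Lev2}, which asks
for the largest intersection of two error balls.
For substitutions alone or insertions alone, his formulas show that distinct
balls of radius $\delta n$ differ in a constant fraction of their points,
until $\delta$ is so large that the balls fill the space.
Work on combined errors and later refinements mostly concerns a fixed number
of errors~\cite{AY,PGK}.
The second is trace reconstruction, in which the letters are corrupted
independently.
There, $\exp(O(n^{1/3}))$ observations suffice for every string~\cite{DOS,NP}.
For deletions alone, a quasipolynomial number suffices~\cite{BVW}, and a
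recent preprint gives a superpolynomial lower bound~\cite{OAI}.
Random strings~\cite{HMPW,HPPZ} and mixtures of random strings~\cite{BCSS}
can be reconstructed efficiently.
These results rely on the independence of the errors, which a distribution
defined by the distance does not have.

In this paper, we answer the question both for the worst center and for
typical centers.
Section~\ref{s:model} describes the model.
In Section~\ref{s:worst}, we show that the expectation above is false.
Two Levenshtein balls of arbitrarily small linear radius can coincide up to an
exponentially small fraction, and the worst-case number of observations is
$e^{\Theta(n)}$.
In Section~\ref{s:alg}, we show that almost every center can nevertheless be
found in polynomial time at every radius $\delta n$ with $\delta<a-1$, and
that the constant $a-1$ is best possible.
For DNA sequences, the observations may therefore lie at distance $2.99n$
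from a center of length $n$.
We also recover the centers of a mixture.
Section~\ref{s:cluster} derives an asymptotically optimal clustering
procedure.
Subsections~\ref{a:facts} to~\ref{a:random} of the Appendix develop the tools,
and Subsection~\ref{a:proofs} contains the proofs of the results in the main
text.

\section{Unimodal and symmetric distributions on a set of strings}
\label{s:model}

Let $A$ be a fixed alphabet of $a\ge2$ letters, two of which are called $0$
and $1$.
We write $A^*$ for the set of finite strings, $|s|$ for the length of $s$,
and $d$ for the Levenshtein distance, in which an insertion, a deletion, and
a substitution each cost one.
We set
\[
U(x,r)=\{s\in A^*: d(x,s)\le r\},\qquad
\partial U(x,r)=\{s\in A^*: d(x,s)=r\},
\]
and $V(x,r)=|U(x,r)|$.
The center $\lambda$ has a known length $n$, and $N$ is the number of
independent observations.
Logarithms are natural.

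A distribution on $A^*$ is \emph{unimodal and symmetric about $\lambda$} if
its probability function is $q(s)=\psi(d(\lambda,s))$ for a nonincreasing
function $\psi$.
This is the definition of~\cite{KHA}, except that we do not require $\psi$ to
decrease strictly.
Putting $\nu(r)=(\psi(r)-\psi(r+1))V(\lambda,r)$, we obtain
\begin{equation}\label{e:model}
q(s)=\sum_{r\ge0}\nu(r)\,\frac{\mathbf 1\{s\in U(\lambda,r)\}}{V(\lambda,r)}.
\end{equation}
Thus, an observation is generated by drawing a radius from $\nu$ and then a
uniform point of the ball of that radius.
Every probability distribution $\nu$ on the nonnegative integers can occur.
We call $\nu$ the \emph{profile} and denote the distribution~\eqref{e:model}
by $Q_{\lambda,\nu}$.
By Lemma~\ref{l:vol} in Subsection~\ref{a:vol},
\[
\nu([0,r])\le Q_{\lambda,\nu}(U(\lambda,r))\le\nu([0,r+h])+a^{-h}
\]
for all integers $r,h\ge0$.
Conditions on the profile can therefore be read as conditions on the distance
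of an observation from the center.

The class contains the uniform distributions on balls and the exponential
distributions $q(s)\propto z^{d(\lambda,s)}$ with $0<z<1/a$.
It also contains the Laplace-like distribution, for which
\[
\psi(r)=\frac{1}{(\rho+1)|\partial U(\lambda,r)|}
\Bigl(\frac{\rho}{\rho+1}\Bigr)^r,
\]
because the sizes of the spheres are nondecreasing by Lemma~\ref{l:vol}.
That example is special in that the center itself is observed with
probability $1/(\rho+1)$.
In general, all but an exponentially small part of the mass may lie at a
distance of order $n$ from the center.

\section{Estimation of the location parameter in the worst case}
\label{s:worst}

Our first result concerns the metric alone.

\begin{theorem}\label{t:balls}
There is an open dense set $D\subseteq(0,a-1)$ such that for every
$\delta\in D$ there is $c>0$ with the following property.
Let $n$ be sufficiently large, $r=\lfloor\delta n\rfloor$, and
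$1\le k\le cn/\log n$.
Then there are $\lambda,\lambda'\in A^n$ with $d(\lambda,\lambda')=k$ such
that
\[
d(\lambda,s)=d(\lambda',s)
\]
for all but a fraction $e^{-cn/k}$ of the strings
$s\in U(\lambda,r)\cup U(\lambda',r)$.
\end{theorem}

For $k=1$, the two balls agree up to a fraction $e^{-cn}$.
The two spheres also agree up to an exponentially small fraction, because a
sphere contains at least half of its ball.

The centers are powers of $v=0\cdots01$ with a few extra letters inserted.
We compare their balls with the set
\[
\cH(R)=\Bigl\{s\in A^*:\ \min_{m\ge0}\,\{d(v^m,s)+\alpha m\}\le R\Bigr\},
\]
in which each period of the center is charged an integer price $\alpha$.
A typical member of $\cH(R)$ has linearly many places that can be explained
by either of two numbers of periods at the same total cost.
These ties let an optimal alignment slide freely.
Each extra letter of the center can then be moved to a place where the
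observation happens to contain that letter, so its identity has no effect on
the distance.

\begin{corollary}\label{c:minimax}
For every $\delta>0$ there is $c>0$ such that, for all large $n$, some radius
$r\le\delta n$ has the following property.
For every $N\le e^{cn}$ and every estimator $\hat\lambda$ that knows $r$ and
receives $N$ uniform points of $U(\lambda,r)$,
\[
\max_{\lambda\in A^n}
P\Bigl(d(\hat\lambda,\lambda)\ge\frac{cn}{\log(nN)}\Bigr)\ge\frac13 .
\]
On the other hand, $e^{O(n)}$ observations suffice to recover every
$\lambda\in A^n$ with probability at least $0.9$.
\end{corollary}

The lower bound persists under strict unimodality, since giving a
sufficiently small positive weight to every radius changes the distribution
arbitrarily little.
By comparison, the sitewise consensus finds the center of any Hamming ball of
radius $\delta n$, $\delta<1-1/a$, from $O(\log n)$ uniform points.

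\section{Estimation algorithms for typical centers}
\label{s:alg}

For $u\in A^*$, let $\hat F_0(u)$ be the fraction of the observations that
begin with $u$.
Let $\hat F(u)$ be the average number, per observation, of occurrences of $u$
as a factor (a contiguous substring) that are preceded by at most $an$
letters.
We denote the expectations of these statistics by $F_0(u)$ and $F(u)$.

\subsection{A single distribution}

The following sliding consensus, which we call Algorithm~S, has a window
length $L$ as its only parameter.

\medskip
{\bf 1}\ Let $\hat\lambda$ be a maximizer of $\hat F_0$ on $A^L$.

{\bf 2}\ While $|\hat\lambda|<n$,

\qquad{\bf 2.1}\ Let $w$ consist of the last $L$ letters of $\hat\lambda$.

\qquad{\bf 2.2}\ Append to $\hat\lambda$ a letter $b$ that maximizes
$\hat F(wb)$.

{\bf 3}\ Return $\hat\lambda$.
\medskip

Voting on the letter that follows a recovered window is an idea used by
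Holenstein et al.~\cite{HMPW} for independent deletions at a small rate.
The next theorem shows that, in the present model, it works for an unknown
profile and up to the largest possible radius.

\begin{theorem}\label{t:threshold}
(a) Let $0<\delta<a-1$ and $\kappa\ge1$.
There are $L=O(\log n)$ and $N=n^{O(1)}$ such that, for large $n$, all but a
fraction $n^{-\kappa}$ of the strings $\lambda\in A^n$ have the following
property.
For every profile with $\nu([0,\delta n])\ge n^{-\kappa}$, Algorithm~S applied
to $N$ observations from $Q_{\lambda,\nu}$ returns $\lambda$ with probability
at least $1-1/n$, in time polynomial in $n$.

(b) Let $\delta>a-1$.
There is $c>0$ such that, for large $n$ and every known profile $\nu$, any
estimator based on $N$ observations recovers a uniformly random
$\lambda\in A^n$ with probability at most
\[
a^{-n}+N\bigl(\nu([0,\delta n])+e^{-cn}\bigr).
\]
\end{theorem}

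Part~(a) places no restriction on the mass beyond radius $\delta n$.
The algorithm computes neither an alignment nor the size of a sphere.

\subsection{A mixture of distributions}

We next consider the mixture $Q=\sum_{g=1}^k\pi_gQ_{\lambda_g,\nu_g}$, in which
$k$, the weights, the centers, and the profiles are all unknown.
For fixed $0<\delta<a-1$ and $\kappa\ge1$, we use two conditions.

\medskip
C$_1$: The centers $\lambda_1,\dots,\lambda_k$ are independent and uniform on
$A^n$, and $k\le n^\kappa$.

C$_2$: For each $g$, we have $\pi_g\ge n^{-\kappa}$ and
$\nu_g([0,\delta n])=1$.
\medskip

Algorithm~M has parameters $L$, $h$, and $\tau$.

\medskip
{\bf 1}\ Call $u\in A^L$ a seed if $\hat F_0(u)\ge2\tau$ and
$\hat F_0(u)>\hat F_0(u')$ for every other $u'\in A^L$ with $d(u,u')\le h$.

{\bf 2}\ Extend each seed by Step~2 of Algorithm~S, and return the resulting
strings.

\begin{theorem}\label{t:mixture}
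There are $L,h=O(\log n)$ and $N,1/\tau=n^{O(1)}$ such that the following
holds for large $n$.
Under C$_1$, with probability at least $1-1/n$, the centers have this
property: for all weights and profiles satisfying C$_2$, Algorithm~M applied
to $N$ observations from $Q$ returns exactly
$\{\lambda_1,\dots,\lambda_k\}$ with probability at least $1-1/n$.
The running time is polynomial in $n$.
\end{theorem}

\section{String clustering procedure}
\label{s:cluster}

Let $\psi_g(r)$ be the value of $\pi_gQ_{\lambda_g,\nu_g}(\{s\})$ for
$s\in\partial U(\lambda_g,r)$.
The Bayes rule assigns $s$ to a class that maximizes
$\psi_g(d(\lambda_g,s))$.
We estimate these functions from the observations that begin with a seed.

\medskip
{\bf 1}\ Run Algorithm~M, and write each returned center as
$\lambda_g=w_gy_g$ with $|w_g|=L$.

{\bf 2}\ For each $g$ and $r\le\delta n$,

\qquad{\bf 2.1}\ Let $\hat P_{g,r}$ be the fraction of observations $w_gt$
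with $t\in\partial U(y_g,r)$.

\qquad{\bf 2.2}\ Compute $\hat S_{g,r}$ within a factor
$1\pm n^{-\kappa}/4$ of $|\partial U(y_g,r)|$.

{\bf 3}\ Set $\hat\psi_g(r)=\hat P_{g,r}/\hat S_{g,r}$ for $r\le\delta n$ and
$\hat\psi_g(r)=0$ otherwise.

{\bf 4}\ Assign a string $s$ to a class that maximizes
$\hat\psi_g(d(\lambda_g,s))$.
\medskip

Step~2.2 is carried out by approximate counting for finite
automata~\cite{ACJR}.

\begin{theorem}\label{t:bayes}
The parameters in Theorem~\ref{t:mixture} can be chosen so that, for the same
centers and all weights and profiles satisfying C$_2$, this procedure runs in
randomized polynomial time and has the following guarantee.
With probability at least $1-1/n$, up to relabeling the classes, its
probability of misclassifying a new observation exceeds that of the Bayes rule
by at most $n^{-\kappa}$.
\end{theorem}

The constant $a-1$ is again a limit.
If all components have a common profile supported above $\delta n$ with
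$\delta>a-1$, the proof of Theorem~\ref{t:threshold}(b) shows that they are
exponentially close in total variation.
Even with known centers, an observation then says almost nothing about its
class.

\section{Concluding remarks}

Under the Levenshtein distance, the difficulty of estimating a location
parameter depends strongly on the parameter itself.
Some nearly periodic centers require exponentially many observations at
arbitrarily small noise levels, whereas almost all centers can be found in
polynomial time up to radius $(a-1)n$.
Both statements were proved without a formula for the size of a sphere.

Several questions remain.
The exponents of our polynomials depend on $a$, $\delta$, and $\kappa$, and we
have not tried to make them practical.
We do not know whether Theorem~\ref{t:balls} holds for every
$\delta\in(0,a-1)$, or whether the error $n/\log(nN)$ in
Corollary~\ref{c:minimax} can be attained for every center.
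The lower bound uses a concentrated profile and does not apply to the
Laplace-like distribution.
Finally, mixtures whose centers are closely related are not covered by
Theorem~\ref{t:mixture}.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Summary of facts on the Levenshtein distance}
\label{a:facts}

We write $x_{\le i}$, $x_{>i}$, and $x_I$ for the factors of $x$ at the
indicated positions.
Cutting an optimal alignment gives
\begin{equation}\label{e:cut}
d(x,pt)=\min_{x=x'x''}\{d(x',p)+d(x'',t)\}.
\end{equation}
Hence every factorization of one string has a matching factorization of the
other such that the distances between corresponding pieces add up to the
total distance.
We call it an optimal factorization.
The recurrence for $d$ and the triangle inequality give the diagonal
monotonicity~\cite{Ukk}
\begin{equation}\label{e:diag}
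d(ux,u'y)\ge d(x,y)\quad\text{if }|u|=|u'|,\qquad d(ux,uy)=d(x,y),
\end{equation}
and the same holds for suffixes.
Greedy matching shows that the number of strings of length $m+r$ that contain
a given $x\in A^m$ as a subsequence is~\cite{CS}
\begin{equation}\label{e:super}
a^{m+r}P\bigl(\mathrm{Bin}(m+r,1/a)\ge m\bigr)
=\sum_{j=0}^r\binom{m+r}{j}(a-1)^j .
\end{equation}
These are exactly the strings of length $m+r$ in $U(x,r)$.

\subsection{Basic properties of the volumes of balls}
\label{a:vol}

\begin{lemma}\label{l:vol}
Let $x\in A^m$ and $r\ge0$.

(a) We have $V(x,r+1)\ge aV(x,r)$ and $V(x,r)\le2a^{m+r}$.
In particular, $|\partial U(x,r)|\ge V(x,r)/2$, and $|\partial U(x,r)|$ is
nondecreasing in $r$.

(b) If $r\ge(a-1)m$, then $V(x,r)\ge a^{m+r}/2$.

(c) For each $0<\delta<a-1$ there are $c,C>0$ such that
$V(x,r)\le Ca^{m+r}e^{-cm}$ whenever $r\le\delta m$.
\end{lemma}

{\bf Proof.}
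Appending a letter increases the distance by at most one, and every member of
$U(x,r)$ has length at most $m+r$.
This gives (a).
Part (b) follows from~\eqref{e:super}, because $\mathrm{Bin}(am,1/a)$ has
median $m$.

For (c), let $\epsilon>0$ be small.
At most $2a^{m+r-\epsilon m}$ strings have length at most $m+r-\epsilon m$.
Any longer $s\in U(x,r)$ has at least $|s|-r>(1-\epsilon)m$ matched letters.
It therefore contains a subsequence of $x$ of length
$\lceil(1-\epsilon)m\rceil$, and there are at most
$(e/\epsilon)^{\epsilon m}$ such subsequences.
We have $|s|\le(1+\delta)m$ and $(1+\delta)/a<1$.
By~\eqref{e:super} and Hoeffding's inequality, each of these subsequences is
contained in at most a fraction $e^{-c_0m}$ of the strings of any such length,
where $c_0>0$ does not depend on the small number $\epsilon$.
Choose $\epsilon$ with $\epsilon\log(e/\epsilon)<c_0$.
\qed

We write $X\lesssim Y$ if $X\le n^CY$ for all large $n$, where $C$ depends only
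on $a$, $\delta$, and $\kappa$.
Let $W(x,y,r)$ be the number of pairs $(p,t)$ with $d(x,p)+d(y,t)\le r$.
A string of length $O(n)$ has $O(n^2)$ factorizations into three pieces.
Thus, for $|xwy|\le n$ and $0\le r\le2an$, Equation~\eqref{e:cut} gives
\begin{gather}
V(xy,r)\le W(x,y,r)\lesssim V(xy,r),\label{e:pairs}\\
V(xwy,r)\lesssim\max_{0\le\rho\le r}V(w,\rho)V(xy,r-\rho)\lesssim V(xwy,r).
\label{e:split}
\end{gather}

\begin{lemma}\label{l:growth}
For each $0<\delta<a-1$ there is $\beta\in(0,\log a)$ such that the following
hold for $0\le r\le\delta n$.

(a) If $n-2\sqrt n\le|x|\le n$ and $0\le j\le\sqrt n$, then
$V(x,r+j)\gtrsim a^je^{\beta j}V(x,r)$.

(b) If $n-\sqrt n\le|xwy|\le n$ and $|w|\le\sqrt n$, then
$V(xy,r)\gtrsim a^{-|w|}e^{\beta|w|}V(xwy,r)$.
\end{lemma}

{\bf Proof.}
(a) Put $m=\lfloor j/a\rfloor$.
The case $m=0$ is trivial.
Otherwise, cut $x$ into $\lfloor|x|/m\rfloor$ pieces of length $m$ and a
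remainder, and fix $\delta'\in(\delta,a-1)$.
In an optimal factorization of any $s\in U(x,r)$, one of these pieces has cost
at most $r/\lfloor|x|/m\rfloor\le\delta'm$.
By the pigeonhole principle and~\eqref{e:pairs}, there are a factorization
$x=x'wx''$ with $|w|=m$ and an integer $\rho\le\delta'm$ such that
\[
V(x,r)\lesssim V(w,\rho)V(x'x'',r-\rho).
\]
Lemma~\ref{l:vol}(b) and (c) give $V(w,\rho+j)\ge a^je^{cm}V(w,\rho)/(2C)$.
Now apply the right inequality of~\eqref{e:split} at radius $r+j$.

(b) We bound each term in~\eqref{e:split}.
If $\rho\le|w|/2$, then Lemma~\ref{l:vol} gives
$V(w,\rho)\le Ca^{|w|+\rho}e^{-c|w|}$ and
$V(xy,r-\rho)\le a^{-\rho}V(xy,r)$.
If $\rho>|w|/2$, then $V(w,\rho)\le2a^{|w|+\rho}$.
In this case, part (a) with $j=\lceil|w|/2\rceil$ and Lemma~\ref{l:vol}(a) give
$V(xy,r-\rho)\lesssim a^{-\rho}e^{-\beta|w|/2}V(xy,r)$.
Decreasing $\beta$ completes the proof.
\qed

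\subsection{Balls around nearly periodic strings}
\label{a:periodic}

Fix integers $P\ge3$ and $0<\alpha<P$ with $\alpha\equiv P\pmod2$.
Put
\[
\gamma=\alpha/P,\qquad v=0^{P-1}1,\qquad J=2P^2,\qquad \omega=v^J,
\]
and
\[
f(s)=\min_{m\ge0}\{d(v^m,s)+\alpha m\},\qquad \cH(R)=\{s:f(s)\le R\}.
\]
We call a minimizing $m$ an \emph{optimal exponent} of $s$.
The function $f$ plays a role similar to a Busemann function in metric
geometry.
We analyze $\cH(R)$ by a renewal decomposition, in the spirit of Kesten's
treatment of self-avoiding walks~\cite{Kes}.
Constants in this subsection may depend on $a$, $P$, and $\alpha$.

The function $f$ is integer valued, changes by at most one under an edit, and
satisfies $\gamma|s|\le f(s)\le|s|$ and $f(pt)\le f(p)+f(t)$.
By~\eqref{e:diag}, $f(vt)=\min\{P+|t|,\,\alpha+f(t)\}$, and likewise for
$tv$.
Hence
\begin{equation}\label{e:period}
f(vt)=f(tv)=f(t)+\alpha .
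\end{equation}
A prefix or suffix $y$ of a power of $v$ becomes a power of $v$ when fewer
than $P$ letters are removed.
Therefore
\begin{equation}\label{e:round}
d(y,p)+\gamma|y|\ge f(p)-P
\end{equation}
for every $p$.
Together with~\eqref{e:cut}, this gives $f(pt)\ge f(p)+f(t)-2P$.

\begin{lemma}\label{l:add}
For all $p,t\in A^*$, we have $f(p\omega t)=f(p\omega)+f(t)$.
\end{lemma}

{\bf Proof.}
By subadditivity and~\eqref{e:period}, it suffices to show that
$f(p\omega t)\ge f(p)+\alpha J+f(t)$.
Let $m$ be an optimal exponent of $p\omega t$, and let
$v^m=y_0y_1\cdots y_Jy_{J+1}$ be an optimal factorization for the pieces
$p,v,\dots,v,t$.

Suppose that $y_i=v$ for some $1\le i\le J$.
Since $y_i$ ends in $1$, the parts of $v^m$ on its two sides are powers of $v$.
Thus $f(p\omega t)\ge f(pv^{i-1})+\alpha+f(v^{J-i}t)$, and~\eqref{e:period}
gives the claim.

Otherwise, for each $1\le i\le J$,
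\[
d(y_i,v)+\gamma|y_i|\ge\alpha+(1-\gamma)d(y_i,v)\ge\alpha+1/P .
\]
Add these inequalities and~\eqref{e:round} for $y_0$ and $y_{J+1}$.
The claim follows because $J/P=2P$.
\qed

Let $\cB$ be the set of strings in which $\omega$ occurs as a suffix and
nowhere else.
We call its elements \emph{blocks}.
Let $\cT$ be the set of strings without a factor $\omega$.
Every string is uniquely of the form $s=u_1\cdots u_Bt$ with $B\ge0$,
$u_i\in\cB$, and $t\in\cT$.
By Lemma~\ref{l:add},
\begin{equation}\label{e:add}
f(s)=f(u_1)+\dots+f(u_B)+f(t).
\end{equation}

\begin{lemma}\label{l:renewal}
There are $0<z<z_1<1$ such that $\sum_{u\in\cB}z^{f(u)}=1$ and
$\sum_{u\in\cB\cup\cT}z_1^{f(u)}<\infty$.
\end{lemma}

{\bf Proof.}
For $0<\zeta\le1$, let $T(\zeta)=\sum_{t\in\cT}\zeta^{f(t)}$, and let
$T_m(\zeta)$ be the part of this sum with $|t|=m$.
Factors of members of $\cT$ belong to $\cT$, and $f(pt)\ge f(p)+f(t)-2P$.
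Hence the sequence $\zeta^{-2P}T_m(\zeta)$ is submultiplicative.
It follows that $T(\zeta)<\infty$ if and only if $\zeta^{-2P}T_m(\zeta)<1$ for
some $m\ge1$, which is an open condition on $\zeta$.
The series converges for small $\zeta$ because $f(t)\ge\gamma|t|$, and it
diverges at $\zeta=1$.
Its set of convergence is therefore an interval $(0,z_0)$.
By monotone convergence, $T(\zeta)\to\infty$ as $\zeta\uparrow z_0$.

Deleting the last letter maps $\cB$ into $\cT$.
Sending $t\in\cT$ to the first block of $t\omega$, which extends $t$ by at most
$|\omega|$ letters, maps $\cT$ into $\cB$.
Both maps have bounded fibers and change $f$ by a bounded amount.
Thus $\sum_{u\in\cB}\zeta^{f(u)}$ is also finite on $(0,z_0)$ and tends to
infinity at $z_0$.
It is continuous and tends to zero with $\zeta$, so it equals one at some
$z<z_0$.
Take $z_1\in(z,z_0)$.
\qed

We give $\cB$ the probability function $z^{f(u)}$ and write $\bar\varphi$ for
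the mean of a function $\varphi$ on $\cB$.
Two kinds of blocks will be used.

First, let $j_0=(P+\alpha)/2$, so that $2\le j_0\le P-1$.
For the string $0^{j_0}$, the exponent $0$ costs $j_0$, the exponent $1$ costs
$P-j_0+\alpha=j_0$, and larger exponents cost more.
By~\eqref{e:diag} and~\eqref{e:period}, both $J$ and $J+1$ are optimal
exponents of $u^*=0^{j_0}\omega$.
This string is a block because it contains only $J$ ones.

Second, for each letter $b$, the string $b\omega$ is a block, since its prefix
of length $|\omega|$ ends in $0$.
We have $f(b\omega)=1+\alpha J$, and $J$ is an optimal exponent.

Choose an optimal exponent $m(u)$ for each $u\in\cB\cup\cT$, with
$m(u^*)=m(b\omega)=J$, and put $p^*=z^{f(u^*)}$.
Then $\bar m>0$ and $\bar f\ge\alpha(\bar m+p^*)$.
Consequently,
\begin{equation}\label{e:interval}
I(P,\alpha)=\Bigl\{\delta:\ \bar m<\frac{\bar f}{\delta P+\alpha}<\bar m+p^*\Bigr\}
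\end{equation}
is a nonempty open interval of positive numbers.

Let $\Phi$ consist of $f$, $m$, and the indicator functions of the blocks
$u^*$ and $b\omega$, $b\in A$.
Given $\epsilon>0$ and a positive integer $\ell$, we call
$s=u_1\cdots u_Bt\in\cH(R)$ \emph{good} if

(i) $f(s)\ge R-\epsilon\ell$ and $f(t)\le\epsilon\ell$, and

(ii) for each $\varphi\in\Phi$ and each $j$, the sum of $\varphi$ over any $j$
consecutive blocks of $s$ differs from $j\bar\varphi$ by at most
$\epsilon(j+\ell)$.

\begin{lemma}\label{l:good}
For each $\epsilon>0$ there are $c,C>0$ such that, for large $R$ and all
$\ell$, all but a fraction $R^Ce^{-c\ell}$ of $\cH(R)$ is good.
\end{lemma}

{\bf Proof.}
By Lemma~\ref{l:renewal} and $m\le f$, every $\varphi\in\Phi$ has a finite
exponential moment.
Consider $R$ independent random blocks.
With probability at least $1/2$, they all satisfy $1\le f\le C_1\log R$, and
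then some partial sum of $f$ lies in $[R-C_1\log R,R]$.
By~\eqref{e:add}, $1/2\le|\cH(R)|\,z^{R-C_1\log R}$.
Hence $|\cH(R)|\ge R^{-C_2}z^{-R}$.

Give a string $s$ the weight $z^{f(s)}$.
A member of $\cH(R)$ has at most $R$ blocks, so $\cH(R)$ has total weight at
most $(R+1)T(z)$.
The number of strings with $f(s)<R-\epsilon\ell$ is therefore at most
$(R+1)T(z)z^{-R+\epsilon\ell}$.
The members of $\cH(R)$ with $f(t)>\epsilon\ell$ have total weight at most
$(R+1)T(z_1)(z/z_1)^{\epsilon\ell}$.

For (ii), choose $\theta>0$ so small that
$\log E\,e^{\pm\theta(\varphi-\bar\varphi)}\le\theta\epsilon$ for all
$\varphi\in\Phi$.
By Chernoff's bound, a given run of independent blocks violates (ii) for a
given $\varphi$ with probability at most $2e^{-\theta\epsilon\ell}$.
Summing over $B$, the runs, and $\varphi$, the members of $\cH(R)$ that violate
(ii) have total weight $O(R^3e^{-\theta\epsilon\ell})$.
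Since each member of $\cH(R)$ has weight at least $z^R$, the lemma follows.
\qed

\begin{proposition}\label{p:embed}
For every $\delta\in I(P,\alpha)$ there is $\epsilon>0$ such that the following
holds for large $n$.
Let $n=MP+k$ with $0\le k\le n/\log n$, and put
\[
\ell=\lfloor M/(k+1)\rfloor,\qquad r=\lfloor\delta n\rfloor,\qquad
R=r+\alpha M+k .
\]
Let $m_0,\dots,m_k\in\{\ell,\ell+1\}$ have sum $M$.
For arbitrary letters $b_1,\dots,b_k$, set
\[
\lambda=v^{m_0}b_1v^{m_1}\cdots b_kv^{m_k}.
\]
Then $U(\lambda,r)\subseteq\cH(R)$, and every good $s\in\cH(R)$ satisfies
\[
d(\lambda,s)=f(s)-\alpha M-k\le r .
\]
\end{proposition}

{\bf Proof.}
For every $s$, we have
$d(\lambda,s)\ge d(v^M,s)-k\ge f(s)-\alpha M-k$.
This proves the inclusion.
It remains to prove the reverse inequality for a good string
$s=u_1\cdots u_Bt$.
The constants in $O(\cdot)$ below do not depend on $\epsilon$, $n$, or $k$.

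Put $\xi=\bar f/(\delta P+\alpha)$, so that $\bar m<\xi<\bar m+p^*$.
Uniformly in $k$, we have $\ell\to\infty$ and $R/M\to\delta P+\alpha$.
Conditions (i) and (ii) for $\varphi=f$ give $B=(1+O(\epsilon))R/\bar f$, and
hence
\[
B/(k+1)=(1+O(\epsilon))\,\ell/\xi .
\]
By (ii), there is a constant $C_3$ such that every run of at least
$C_3\epsilon\ell$ blocks contains $b\omega$ for every letter $b$.
For $1\le i\le k$, we can therefore choose a block equal to $b_i\omega$ whose
index is $iB/(k+1)+O(\epsilon\ell)$.
Cut $s$ immediately before each chosen block.
This gives $s=s_0s_1\cdots s_k$, where each $s_i$ has
$(1+O(\epsilon))\ell/\xi$ blocks and $s_k$ also contains $t$.

By (ii) and $m(t)\le\epsilon\ell$, the sum of $m$ over the pieces of $s_i$ is
$(\bar m/\xi+O(\epsilon))\ell$.
This is less than $\ell$ if $\epsilon$ is small.
Adding the number of copies of $u^*$ in $s_i$ gives
$((\bar m+p^*)/\xi+O(\epsilon))\ell$, which exceeds $\ell+1$.
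By changing the exponent from $J$ to $J+1$ in a suitable number of copies of
$u^*$, we thus obtain optimal exponents for the pieces of $s_i$ whose sum is
exactly $m_i$.

Align each piece with the corresponding power of $v$.
By~\eqref{e:add}, this aligns $s_i$ with $v^{m_i}$ at cost $f(s_i)-\alpha m_i$.
For $i\ge1$, the first piece $b_i\omega$ is aligned with $\omega$ at cost one,
and aligning it with $b_i\omega$ instead costs nothing.
Hence $d(b_iv^{m_i},s_i)\le f(s_i)-\alpha m_i-1$.
Summing over $i$ gives $d(\lambda,s)\le f(s)-\alpha M-k$.
\qed

\subsection{Occurrences of the factors of a random center}
\label{a:random}

Given a factorization $\mu=xwy$, we call a pair $(p,t)$ \emph{loose} if
\[
d(\mu,pwt)<d(x,p)+d(y,t).
\]
In other words, it is not optimal to align the displayed occurrence of $w$ in
$pwt$ with the displayed occurrence in $\mu$.
The next lemma shows that, for every profile, such occurrences are hardly more
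frequent than in a uniformly random string.
Its proof measures dissimilarity by the volume $V(x,d(x,s))$, a quantity
suggested in~\cite{KHA} for defining a median string.
Condition R$_2$ in the proof is a variant of a lemma of Ganguly, Mossel, and
R\'acz~\cite{GMR} on shifts of a random string.

\begin{lemma}\label{l:loose}
For $0<\eta\le\log a$ and $\kappa\ge1$, there is $K_0$ such that, for large
$n$, all but a fraction $2n^{-\kappa-2}$ of the strings $\lambda\in A^n$ have
the following property.
If $\mu=xwy$ is a factor of $\lambda$ with $|w|\ge K_0\log n$, and $q$ is
unimodal and symmetric about $\mu$, then for every $j\ge0$,
\begin{equation}\label{e:loose}
\sum_{(p,t)\ \mathrm{loose},\ |p|=j}q(pwt)\le a^{-|w|}e^{\eta|w|}.
\end{equation}
\end{lemma}

{\bf Proof.}
{\bf (Step 1)}
Put $\ell=\lceil K\log n\rceil$ with $K=(\kappa+9)\max\{1,2/\eta\}$.
Consider the following conditions.

R$_1$: If $I$ and $I'$ are disjoint intervals of positions and $|I|=\ell$, then
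\[
V(\lambda_{I'},d(\lambda_{I'},\lambda_I))\ge a^\ell n^{-\kappa-5}.
\]
Here $I'$ may be empty.

R$_2$: If $i'-i\ge40\ell$, $|i-j|\le\ell$, and $|i'-j'|\le\ell$, then
\[
d(\lambda_{(i,i']},\lambda_{(j,j']})\ge|i-j|+|i'-j'| .
\]

Let $\lambda$ be uniform.
Given $\lambda_{I'}$, all values of $\lambda_I$ that violate R$_1$ lie in a
single ball of volume less than $a^\ell n^{-\kappa-5}$.
There are at most $n^3$ pairs of intervals, so R$_1$ fails with probability at
most $n^{-\kappa-2}$.

Consider an alignment that violates R$_2$, and put $m=i'-i$.
The difference between its two current positions in $\lambda$ changes only at
insertions and deletions, so that difference is never zero.
The alignment has cost less than $2\ell$ and at least $m-2\ell$ matches.
The matches form an increasing partial injection without fixed points, whose
graph has no cycle.
The probability that they all pair equal letters is therefore at most
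$a^{-(m-2\ell)}$.
For fixed endpoints there are at most $\binom{m+2\ell}{2\ell}4^{2\ell}$
alignments of this cost.
With $\xi=m/(2\ell)\ge20$, the probability of a violation is at most
\[
(8e(\xi+1))^{2\ell}\,2^{-m}\le2^{-m/2}\le2^{-20\ell}.
\]
Summing over the endpoints, R$_2$ also fails with probability at most
$n^{-\kappa-2}$.
We now assume both conditions.

{\bf (Step 2)}
Write $w=w_1\cdots w_Mw_*$ with $|w_m|=\ell$ and $|w_*|<\ell$, and put
$i_m=|x|+m\ell$.
We take $K_0$ large enough that $M>41$.
For a loose pair, choose an optimal factorization of $\mu$ for the pieces
$p,w_1,\dots,w_M,w_*t$.
Denote its cut points by $j_0\le\dots\le j_M$, and put $o_m=j_m-i_m$.
We claim that, for all $m<m'$,
\begin{equation}\label{e:offset}
d(\mu_{(j_m,j_{m'}]},\mu_{(i_m,i_{m'}]})<|o_m|+|o_{m'}| .
\end{equation}
Suppose not, and put $p'=pw_1\cdots w_m$ and $t'=w_{m'+1}\cdots w_Mw_*t$.
The triangle inequality and~\eqref{e:diag} give
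\begin{align*}
d(\mu,pwt)
&\ge d(\mu_{\le j_m},p')+|o_m|+|o_{m'}|+d(\mu_{>j_{m'}},t')\\
&\ge d(\mu_{\le i_m},p')+d(\mu_{>i_{m'}},t')=d(x,p)+d(y,t),
\end{align*}
contrary to looseness.

By~\eqref{e:offset} and R$_2$, the indices with $|o_m|\le\ell$ lie among $40$
consecutive integers.
Hence at least $M-41$ indices $m\in\{1,\dots,M\}$ satisfy $|o_{m-1}|>\ell$ and
$|o_m|>\ell$.
For such an index, we cannot have both $o_{m-1}<-\ell$ and $o_m>\ell$, since
the difference of the lengths would contradict~\eqref{e:offset}.
Thus $o_{m-1}>\ell$ or $o_m<-\ell$.
In either case, $I'_m=(j_{m-1},j_m]$ is disjoint from $(i_{m-1},i_m]$.

{\bf (Step 3)}
Fix the cut points, and select $M-41$ such indices.
For each of them, the ball $U(\mu_{I'_m},d(\mu_{I'_m},w_m))$ contains strings of
at most $2n+1$ different lengths.
By R$_1$, it contains a set $S_m$ of at least $a^\ell n^{-\kappa-7}$ strings of
one common length.

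Take a loose pair with these cut points and $|p|=j$.
Replace each selected $w_m$ in $pwt$ by an arbitrary member of $S_m$.
The distance to $\mu$ does not increase, so the probability does not decrease.
Since $|p|$ and the lengths of the replacements are fixed, different pairs and
replacements produce different strings.
The total probability of these strings is at most one.
Summing over the at most $(n+1)^{M+1}$ choices of cut points bounds the left
side of~\eqref{e:loose} by
\[
(n+1)^{M+1}\bigl(a^{-\ell}n^{\kappa+7}\bigr)^{M-41}
\le a^{-|w|+42\ell}\,n^{(\kappa+9)M}
\le a^{-|w|+42\ell}\,e^{\eta|w|/2}.
\]
This is at most $a^{-|w|}e^{\eta|w|}$ if $K_0$ is large.
\qed

We now fix the parameters of the algorithms.
Given $\delta<a-1$ and $\kappa$, take $\beta$ from Lemma~\ref{l:growth} and put
$\eta=\beta/4$.
Call $\lambda$ \emph{regular} if it has the property in Lemma~\ref{l:loose}.
Set
\[
L_0=\lceil K_1\log n\rceil,\qquad L=K_2L_0,\qquad
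\tau=a^{-L}e^{\beta L/2},\qquad N=\lceil n^3\tau^{-2}\rceil,
\]
where first $K_1\ge K_0$ and then the integer $K_2$ are sufficiently large.
The exponents hidden in $\lesssim$ do not depend on $K_1$ or $K_2$.

\begin{lemma}\label{l:gap}
Let $\lambda$ be regular, $\nu([0,\delta n])\ge n^{-\kappa}$, and
$\Delta=a^{-L}e^{2\beta L/3}$.
The following hold under $Q_{\lambda,\nu}$.

(a) If $\lambda=xwby$ with $|w|=L$ and $b\in A$, then
$F(wb)\ge F(wb')+\Delta$ for every letter $b'\ne b$.

(b) We have $F_0(\lambda_{\le L})\ge F_0(u)+\Delta$ for every $u\in A^L$ other
than $\lambda_{\le L}$.
\end{lemma}

{\bf Proof.}
(a) First let the distribution be uniform on $U(\lambda,r)$, with $r$
arbitrary.
Among the pairs $(p,t)$ with $|p|\le an$, define
\[
X=\{(p,t):d(x,p)+d(y,t)\le r\},\qquad
Y=\{(p,t):d(x,p)+d(by,b't)\le r\}.
\]
By~\eqref{e:diag}, $Y\subseteq X$.
Each pair in $X$ gives a string $pwbt$ in the ball.
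If $pwb't$ is in the ball, then $(p,t)\in Y$ or $(p,b't)$ is loose for the
factorization $x\cdot w\cdot by$.
Hence Lemma~\ref{l:loose} gives
\begin{equation}\label{e:vote}
F(wb)-F(wb')\ge\frac{|X\setminus Y|}{V(\lambda,r)}-(an+1)a^{-L}e^{\eta L}.
\end{equation}

Now let $r\le\delta n$, so that the restriction $|p|\le an$ is automatic.
Write $y=w'y'$ with $|w'|=\min\{L_0,|y|\}$.
We claim that
\begin{equation}\label{e:XY}
|X\setminus Y|\ge V(xy',r)/4 .
\end{equation}
If $|y|<L_0$, then $y'$ is empty.
The pairs $(p,y)$ with $p\in\partial U(x,r)$ belong to $X\setminus Y$,
and~\eqref{e:XY} follows from Lemma~\ref{l:vol}(a).

If $|y|\ge L_0$, consider the pairs $(p,w't')$ with $d(x,p)+d(y',t')=r$.
They belong to $X$.
By Lemma~\ref{l:vol}(a) and~\eqref{e:pairs}, there are at least $V(xy',r)/2$ of
them.
If such a pair belongs to $Y$, then with $\rho=r-d(x,p)$ we have
\[
d(bw'y',b'w't')\le\rho<1+d(y',t').
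\]
Thus $(b',t')$ is loose for $b\cdot w'\cdot y'$.
Apply Lemma~\ref{l:loose} to the uniform distribution on $U(by,\rho)$ and sum
over $p$.
By~\eqref{e:pairs} and Lemma~\ref{l:growth}(b), the number of these pairs that
belong to $Y$ is at most
\[
a^{-L_0}e^{\eta L_0}W(x,by,r)
\lesssim a^{-L_0}e^{\eta L_0}V(xbw'y',r)
\lesssim e^{-(\beta-\eta)L_0}V(xy',r).
\]
For large $K_1$, this number is at most $V(xy',r)/4$, which
proves~\eqref{e:XY}.

Lemma~\ref{l:growth}(b), applied to the factor $wbw'$ of $\lambda$, gives
$V(xy',r)\gtrsim a^{-L-L_0}e^{\beta L}V(\lambda,r)$.
For large $K_2$, the first term on the right of~\eqref{e:vote} is therefore at
least $a^{-L}e^{3\beta L/4}$ when $r\le\delta n$.
It is nonnegative for all other $r$.
Averaging over $\nu$ gives
\[
F(wb)-F(wb')\ge a^{-L}\bigl(n^{-\kappa}e^{3\beta L/4}-(an+1)e^{\beta L/4}\bigr)
\ge\Delta .
\]

(b) Write $\lambda=ww'y'$ with $|w|=L$ and $|w'|=L_0$.
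For the uniform distribution on $U(\lambda,r)$, put $X=U(w'y',r)$ and
$Y=\{t:ut\in U(\lambda,r)\}$.
By~\eqref{e:diag}, $Y\subseteq X$ and
$F_0(w)-F_0(u)=|X\setminus Y|/V(\lambda,r)$.

Let $r\le\delta n$.
There are at least $V(y',r)/2$ strings $w't'$ with $t'\in\partial U(y',r)$, and
they belong to $X$.
Splitting at the last position where $w$ and $u$ differ, let $w$ end in $bw''$
and $u$ end in $b'w''$, with $b\ne b'$.
If $w't'\in Y$, then~\eqref{e:diag} gives $d(bw''w'y',b'w''w't')\le r$.
Hence $(b',t')$ is loose for $b\cdot w''w'\cdot y'$.
By Lemmas~\ref{l:loose} and~\ref{l:growth}(b), the number of such $t'$ is at
most
\[
a^{-|w''w'|}e^{\eta|w''w'|}V(bw''w'y',r)\lesssim e^{-(\beta-\eta)L_0}V(y',r).
\]
As in (a), we obtain
$|X\setminus Y|\ge V(y',r)/4\ge a^{-L}e^{3\beta L/4}V(\lambda,r)$.
Averaging over $\nu$ completes the proof.
\qed

\subsection{Proofs of the results}
\label{a:proofs}

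{\bf Proof of Theorem~\ref{t:balls}.}
Let $D$ be the intersection of $(0,a-1)$ with the union of all the intervals
$I(P,\alpha)$ in~\eqref{e:interval}.
This set is open.

{\bf (Step 1)}
Let $\delta\in I(P,\alpha)$.
Choose $k'\equiv n\pmod P$ with $k\le k'<k+P$, and apply
Proposition~\ref{p:embed} with $k'$ inserted letters.
In $\lambda$, let all these letters be $0$.
In $\lambda'$, let the first $k$ be $1$ and the others $0$.
An edit changes the number of ones by at most one, so $d(\lambda,\lambda')=k$.

Both balls lie in $\cH(R)$ and contain all its good strings, and the two
distances agree on the good strings.
We have $\ell\ge c_1n/k$ and $R=\Theta(n)$.
By Lemma~\ref{l:good}, the exceptional fraction is at most $n^Ce^{-c_2n/k}$.
This is at most $e^{-cn/k}$ if $c$ is small and $k\le cn/\log n$.

{\bf (Step 2)}
It remains to prove that $D$ is dense.
By Stirling's formula, the quantity~\eqref{e:super} equals
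$e^{(\sigma(\rho)+o(1))m}$ when $r/m\to\rho$, where
\[
\sigma(\rho)=
\begin{cases}
(1+\rho)\log(1+\rho)-\rho\log\rho+\rho\log(a-1),&0\le\rho\le a-1,\\
(1+\rho)\log a,&\rho\ge a-1 .
\end{cases}
\]
This quantity is a lower bound on $V(x,r)$ for every $x\in A^m$.
After multiplication by $m+r+1$, it is an upper bound on $V(0^m,r)$, because a
member of that ball has length at most $m+r$ and at most $r$ nonzero letters.

Fix $\delta_0\in(0,a-1)$, and let $\delta\in I(P,\alpha)$.
Apply Proposition~\ref{p:embed} and Lemma~\ref{l:good} with $k=0$ and $n=MP$.
Since $d(v^M,0^n)=M$, we have, for large $n$,
\[
|\cH(R)|\le2V(v^M,r)\le2V(0^n,r+M),\qquad R=(\delta+\gamma+o(1))n .
\]
On the other hand, $\cH(R)\supseteq U(v^{M'},R-\alpha M')$ for every $M'$.
Choose $M'=\lfloor R/(P(\delta_0+\gamma))\rfloor$.
Taking logarithms, dividing by $R$, and letting $n\to\infty$ gives
\begin{equation}\label{e:tangent}
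\frac{\sigma(\delta+1/P)}{\delta+\gamma}\ge
\frac{\sigma(\delta_0)}{\delta_0+\gamma}.
\end{equation}

We have
\[
\sigma'(\delta_0)=\log\frac{(a-1)(1+\delta_0)}{\delta_0}>\log a>\log(1+\delta_0).
\]
Hence $\gamma_0=\log(1+\delta_0)/\sigma'(\delta_0)$ belongs to $(0,1)$.
The tangent to $\sigma$ at $\delta_0$ is
$\rho\mapsto\sigma'(\delta_0)(\rho+\gamma_0)$.
The function $\sigma$ is concave, and strictly so near $\delta_0$.
Therefore $\sigma(\rho)/(\rho+\gamma_0)$, extended continuously to
$[0,\infty]$, has its unique maximum at $\delta_0$.

Now let $P\to\infty$, choose admissible $\alpha$ with $\alpha/P\to\gamma_0$,
and take any $\delta_P\in I(P,\alpha)$.
By~\eqref{e:tangent}, every limit point of $\delta_P$ in $[0,\infty]$ attains
this maximum.
Thus $\delta_P\to\delta_0$.
\qed

{\bf Proof of Corollary~\ref{c:minimax}.}
Choose $\delta'\in D$ with $\delta'<\delta$, let $c'$ be its constant in
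Theorem~\ref{t:balls}, and put $r=\lfloor\delta'n\rfloor$.
Set $k=\lfloor c'n/(2\log(nN))\rfloor$.
If $c$ is small, then $k\ge1$ and $k/2\ge cn/\log(nN)$.
Theorem~\ref{t:balls} gives two centers at distance $k$ whose uniform
distributions are within $(nN)^{-2}$ in total variation.
The distributions of the two samples are then within $n^{-2}$.
No estimate is at distance less than $k/2$ from both centers.
Thus one of the two error probabilities is at least $(1-n^{-2})/2\ge1/3$.

For the upper bound, $V(\lambda,r)\le2a^{n+r}$, so $e^{O(n)}$ observations
reveal the entire ball with probability at least $0.9$.
The ball determines its center.
Indeed, let $\lambda'\in A^n$ differ from $\lambda$, and let $b$ differ from
the last letter of $\lambda'$.
Then $\lambda b^r\in U(\lambda,r)$ does not contain $\lambda'$ as a
subsequence, so it does not belong to $U(\lambda',r)$.
\qed

{\bf Proof of Theorem~\ref{t:threshold}.}
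(a) Each observation contributes a number in $[0,an+1]$ to each statistic.
By Hoeffding's inequality and a union bound, with probability
$1-e^{-\Omega(n)}$,
\begin{equation}\label{e:accurate}
|\hat F_0-F_0|\le\tau\ \text{ on }A^L,\qquad
|\hat F-F|\le\tau\ \text{ on }A^{L+1}.
\end{equation}
Let $\lambda$ be regular.
Since $\Delta>2\tau$, Lemma~\ref{l:gap}(b) shows that Step~1 finds
$\lambda_{\le L}$.
Lemma~\ref{l:gap}(a) then shows by induction that every appended letter is
correct.
The algorithm reads $O(n)$ letters of each observation, and $a^L$ and $N$ are
polynomial in $n$.

(b) Let $r>\delta n$, and fix $\epsilon>0$ with $1+\delta-\epsilon>a$.
The ball $U(\lambda,r)$ is a subset of the set $A^{\le n+r}$ of strings of
length at most $n+r$, and it contains every supersequence of $\lambda$ in that
set.
A uniform member of $A^{\le n+r}$ has length at least $n+r-\epsilon n$, except
with probability at most $2a^{-\epsilon n}$.
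Given such a length, it contains $\lambda$ as a subsequence except with
probability $e^{-\Omega(n)}$, by~\eqref{e:super} and Hoeffding's inequality.
Hence the uniform distributions on $U(\lambda,r)$ and $A^{\le n+r}$ are within
$e^{-cn}$ in total variation.
It follows that $Q_{\lambda,\nu}$ is within $\nu([0,\delta n])+e^{-cn}$ of a
distribution that does not depend on $\lambda$.
With observations from the latter distribution, the probability of success is
at most $a^{-n}$.
\qed

{\bf Proof of Theorem~\ref{t:mixture}.}
Write $\lambda_g=w_gy_g$ with $|w_g|=L$.
Counting edit scripts gives $V(u,h)\le\binom{L+h}{h}(2a+1)^h$ for $u\in A^L$.
We can therefore fix $\theta>0$, depending only on $a$ and $\eta$, such that
$h=2\lfloor\theta L\rfloor$ satisfies $V(u,h)\le e^{\eta L/2}$.
This choice is made before that of $K_2$.

{\bf (Step 1)}
For $g'\ne g$ and $r\le\delta n$, let $F'$ and $F'_0$ be the expected
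statistics under the uniform distribution on $U(\lambda_{g'},r)$.
A factor $w$ of length $L$ at a given position of $\lambda_g$ is uniform and
independent of $\lambda_{g'}$.
Since $\sum_{u\in A^L}F'(u)\le an+1$ and $\sum_{u\in A^L}F'_0(u)\le1$, we have
\[
E\,F'(w)\le(an+1)a^{-L},\qquad
E\sum_{u\in A^L\cap U(w_g,h)}F'_0(u)\le a^{-L}e^{\eta L/2}.
\]
By Markov's inequality and a union bound, for large $K_2$ the bounds
\begin{equation}\label{e:cross}
F'(w)\le a^{-L}e^{\eta L},\qquad
F'_0(u)\le a^{-L}e^{\eta L}\quad(u\in A^L\cap U(w_g,h))
\end{equation}
hold for all $g,g',r,w$, except with probability $n^{-2}$.
All centers are regular except with probability $2n^{-2}$.
Fix centers with both properties.
The bounds~\eqref{e:cross} persist after averaging over $r$ and $g'$.

From now on, $F$ and $F_0$ refer to $Q$.
We assume~\eqref{e:accurate}, which again has probability $1-e^{-\Omega(n)}$.
For large $K_2$,
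\[
n^{-\kappa}\Delta-a^{-L}e^{\eta L}\ge4\tau .
\]
By Lemma~\ref{l:gap} and~\eqref{e:cross}, each $w_g$ is a seed, no other string
within distance $h$ of $w_g$ is a seed, and $w_g$ is extended to $\lambda_g$.

{\bf (Step 2)}
Suppose that $u$ is a seed with $d(u,w_g)>h$ for all $g$.
Then $F_0(u)\ge\tau$.
By~\eqref{e:model} and~\eqref{e:cut},
\[
F_0(u)\le\sum_g\ \sum_{r\le\delta n}\ \sum_{\lambda_g=xy}
\frac{\pi_g\nu_g(r)}{V(\lambda_g,r)}\,V\bigl(y,r-d(x,u)\bigr).
\]
Fix $g,r,x,y$ giving the largest term $Z$, and put $\rho=d(x,u)$.
Then $Z\gtrsim F_0(u)\ge\tau$, so $Z>a^{-L}$ for large $K_2$.
Also $Z\le a^{-\rho}$, because
$V(\lambda_g,r)\ge V(y,r)\ge a^\rho V(y,r-\rho)$.
Thus $\rho<L$ and $|x|<2L$.
Moreover,
\[
h<d(u,w_g)\le\rho+\bigl||x|-L\bigr|\le2\rho .
\]

Let $u_1$ be obtained from $u$ by the first $h/2$ edits of a shortest path to
$x$.
Then $u_1t\in U(\lambda_g,r)$ for every $t\in U(y,r-\rho+h/2)$.
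Lemma~\ref{l:growth}(a) gives
\[
F_0(u_1)\gtrsim a^{h/2}e^{\beta h/2}Z\gtrsim a^{h/2}e^{\beta h/2}F_0(u).
\]
For large $K_2$, it follows that $F_0(u_1)\ge5a^{h/2}F_0(u)$.

The length of $u_1$ differs from $L$ by at most $h/2$.
A string shorter than $L$ is at distance at least $n-L$ from every center, so
it has probability at most $a^{L-n}$ by Lemma~\ref{l:vol}(a).
Truncating $u_1$, or taking its most probable extension, therefore gives
$u'\in A^L$ with $d(u,u')\le h$ and
\[
F_0(u')\ge a^{-h/2}F_0(u_1)-a^{2L-n}\ge4F_0(u)\ge F_0(u)+3\tau .
\]
By~\eqref{e:accurate}, $\hat F_0(u')>\hat F_0(u)$, a contradiction.
Hence the seeds are exactly $w_1,\dots,w_k$.
They are found with at most $a^{2L}$ distance computations, so the running time
is polynomial.
\qed

{\bf Proof of Theorem~\ref{t:bayes}.}
We use the following theorem of Arenas et al.~\cite{ACJR}.
Given a nondeterministic finite automaton, a length $m$, and $\epsilon>0$, a
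randomized algorithm estimates the number of accepted strings of length $m$
within a factor $1\pm\epsilon$ with probability at least $3/4$, in time
polynomial in the size of the automaton, $m$, and $1/\epsilon$.
Taking the median of repeated runs makes the failure probability exponentially
small.

The ball $U(y,r)$ is accepted by an automaton with $(|y|+1)(r+1)$ states, which
record the position in $y$ and the number of edits used.
Summing over the lengths approximates $V(y,r)$.
Since $V(y,r)-V(y,r-1)\ge V(y,r)/2$, taking a difference increases the relative
error by at most a factor of three.
This implements Step~2.2.

Work on the event that Algorithm~M succeeds.
Put $S_{g,r}=|\partial U(y_g,r)|$, and let $P_{g,r}$ be the probability under
$Q$ of the set $\{w_gt:t\in\partial U(y_g,r)\}$.
By~\eqref{e:diag} and~\eqref{e:cross},
\[
0\le P_{g,r}-\psi_g(r)S_{g,r}\le a^{-L}e^{\eta L}\le\tau .
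\]
With probability $1-e^{-\Omega(n)}$, we also have
$|\hat P_{g,r}-P_{g,r}|\le\tau$ for all $g$ and $r\le\delta n$.
Then
\[
|\hat\psi_g(r)-\psi_g(r)|\le\tfrac12n^{-\kappa}\psi_g(r)+4\tau/S_{g,r}.
\]
Lemmas~\ref{l:vol}(a) and~\ref{l:growth}(b) give
$V(\lambda_g,r)/S_{g,r}\lesssim a^Le^{-\beta L}$.
Consequently,
\[
\sum_g\sum_{r\le\delta n}\frac{4\tau\,|\partial U(\lambda_g,r)|}{S_{g,r}}
\lesssim e^{-\beta L/2}.
\]
Both $\psi_g$ and $\hat\psi_g$ vanish beyond $\delta n$.
For large $K_2$, we conclude that
\begin{equation}\label{e:L1}
\sum_g\sum_{s\in A^*}
\bigl|\hat\psi_g(d(\lambda_g,s))-\psi_g(d(\lambda_g,s))\bigr|\le n^{-\kappa}.
\end{equation}
If the procedure and the Bayes rule choose different classes for $s$, the loss
in the probability of correct classification at $s$ is at most the sum of the
two corresponding terms of~\eqref{e:L1}.
Summing over $s$ completes the proof.
\qed

\begin{thebibliography}{99}

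\bibitem{AY} M. Abu-Sini and E. Yaakobi. On Levenshtein's reconstruction
problem under insertions, deletions, and substitutions.
\emph{IEEE Trans. Inf. Theory}, 67:7132--7158, 2021.

\bibitem{ACJR} M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros.
\#NFA admits an FPRAS: efficient enumeration, counting, and uniform generation
for logspace classes. \emph{J. ACM}, 68(6), 2021.

\bibitem{BCSS} F. Ban, X. Chen, R. A. Servedio, and S. Sinha. Efficient
average-case population recovery in the presence of insertions and deletions.
arXiv:1907.05964, 2019.

\bibitem{BVW} A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace
reconstruction. arXiv:2607.04073, 2026.

\bibitem{CS} V. Chv\'atal and D. Sankoff. Longest common subsequences of two
random sequences. \emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{DOS} A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based
algorithms for trace reconstruction. In \emph{Proc. STOC}, 2017.

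\bibitem{GMR} S. Ganguly, E. Mossel, and M. Z. R\'acz. Sequence assembly from
corrupted shotgun reads. arXiv:1601.07086, 2016.

\bibitem{HPPZ} N. Holden, R. Pemantle, and Y. Peres. Subpolynomial trace
reconstruction for random strings and arbitrary deletion probability.
In \emph{Proc. COLT}, 2018.

\bibitem{HMPW} T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder.
Trace reconstruction with constant deletion probability and related results.
In \emph{Proc. SODA}, 2008.

\bibitem{Kes} H. Kesten. On the number of self-avoiding walks.
\emph{J. Math. Phys.}, 4:960--969, 1963.

\bibitem{KH} H. Koyano and M. Hayashida. Volume formula and growth rates of
the balls of strings under the edit distances.
\emph{Appl. Math. Comput.}, 458, 2023.

\bibitem{KHA} H. Koyano, M. Hayashida, and T. Akutsu. Optimal string
clustering based on a Laplace-like mixture and EM algorithm on a set of
strings. arXiv:1411.6471, 2014.

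\bibitem{Lev1} V. I. Levenshtein. Efficient reconstruction of sequences.
\emph{IEEE Trans. Inf. Theory}, 47:2--22, 2001.

\bibitem{Lev2} V. I. Levenshtein. Efficient reconstruction of sequences from
their subsequences or supersequences.
\emph{J. Combin. Theory Ser. A}, 93:310--332, 2001.

\bibitem{NP} F. Nazarov and Y. Peres. Trace reconstruction with
$\exp(O(n^{1/3}))$ samples. In \emph{Proc. STOC}, 2017.

\bibitem{OAI} OpenAI. Quantitative lower bounds for trace reconstruction.
Preprint, github.com/openai/math, 2026.

\bibitem{PGK} V. L. P. Pham, K. Goyal, and H. M. Kiah. Sequence reconstruction
problem for deletion channels: a complete asymptotic solution.
arXiv:2111.04255, 2021.

\bibitem{Ukk} E. Ukkonen. Algorithms for approximate string matching.
\emph{Inform. Control}, 64:100--118, 1985.

\end{thebibliography}
\end{document}
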